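# Minimum Energy to Within a Constant per Sensor for the Gaussian Multiple Access Channel with Perfect Feedback and Correlated Quantized Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $K$ sensors that send correlated readings losslessly to one destination over a Gaussian multiple access channel with perfect output feedback. When the readings are the rounded coordinates of a Gaussian vector and bandwidth is unrestricted, we determine the minimum total energy to within the cost of 3.4 nats per sensor on the weakest link. This holds for every $K$, every covariance matrix and all channel gains, and the answer is an explicit function of the subset entropies. For finely quantized linear measurements of a Gaussian field, the energy is a weighted sum of the squares of the normalized Slepian–Wolf rates. For circulant covariances, equal gains and equal powers, we also find the exact high-resolution rate at every signal-to-noise ratio.

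## 1 Introduction

Sensors placed in the same field take correlated readings, and feedback lets them cooperate in reporting these readings. Ong and Motani [1] modelled this situation as the *multiple access channel with feedback and correlated sources* (MACFCS) and gave two kinds of strategy. In full decoding at sources, the sensors decode one another and then transmit coherently. In full decoding at destination, they compress separately and send independent messages. The strategies are compared by transmit power in [2], and a related half-duplex scheme appears in [3]. Neither [1] nor [2] has a converse. They leave open how little energy the network needs, and whether decoding is the right way to obtain coherent combining.

Distributed compression and the multiple access channel with a common message were solved by Slepian and Wolf [4], [5]. Cover *et al.* [6] gave sufficient conditions for arbitrarily correlated sources. For independent messages, Ozarow [7] found the feedback capacity region of the two-user Gaussian channel by extending the scheme of Schalkwijk and Kailath [8]. Kramer [9] extended the scheme to $K$ users. Sula *et al.* [10] proved that it attains the symmetric sum capacity, using the dependence balance bounds of [11], [12].

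We consider the following Gaussian MACFCS. Let $[K]=\{1,\dots,K\}$. The source $S=(S_1,\dots,S_K)$ takes values in $\mathbb Z^K$, and sensor $j$ sees the $j$th coordinates $S_j^n$ of $n$ independent copies. The channel is
$$Y_i=\sum_{j=1}^K\sqrt{a_j}\,X_{ji}+Z_i,\qquad i=1,\dots,N,$$
with independent standard normal $Z_i$. We scale the gains so that $\min_j a_j=1$. Feedback is perfect, so $X_{ji}$ is a function of $(S_j^n,Y^{i-1})$. The destination estimates $S^n$ from $Y^N$.

The energy of a code is $\frac1{2n}\sum_{i,j}\mathbb E X_{ji}^2$. The *minimum energy* $E^*$ is the infimum of the limiting energies of code sequences whose block error probability vanishes as $n\to\infty$. Except in Section 6, $N$ is unrestricted. Logarithms are natural, so a lone sensor with gain $a$ needs energy $1/a$ per nat.

The closest earlier results concern lossy transmission. Lapidoth and Tinguely [13] and Jain *et al.* [14] treat two Gaussian sources with feedback. Jiang *et al.* [15] bound the energy for many equicorrelated Gaussian sources without feedback. Liu and Ulukus [16] obtain distortion scaling laws for dense cooperative networks. The recent paper [17] shows that redundant linear sensors help in control over a Gaussian feedback channel. We know of no earlier result that determines the energy for a general covariance matrix with a gap independent of that matrix.

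Our results rest on two ideas, which we outline next.

### 1.1 Cooperation without Decoding

In our scheme, no sensor decodes another. At each step the sensors send the combination of the destination's estimation errors that has the largest coherent gain. This is the rule behind Kramer's scheme, applied to an arbitrary covariance matrix. The new part is the analysis, which bounds the energy of the whole trajectory in terms of subset entropies (Section 3).

The saving can be large. Suppose that $K$ sensors with equal gains take generic linear measurements of a Gaussian field of dimension $r\ge2$, each with $\ell$ nats of precision. As $\ell\to\infty$, they need energy about $r\ell$ without feedback. Exchanging bin indices until every sensor can decode costs at least about $(r-1)\ell$. The minimum with feedback is about $r^2\ell/K$ (Section 5).

### 1.2 A Layered Converse

To show that no code does much better, we give the destination increasingly fine versions of the readings. This splits the transmitted energy into orthogonal layers. We prove a dependence balance inequality at each level and combine these inequalities so that each layer is charged exactly once (Section 4). Auxiliary side information was used in a converse without feedback by Lapidoth and Wigger [18]. Our bound holds with feedback and for every source of finite entropy.

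## 2 The Minimum Energy

### 2.1 A Formula in the Subset Entropies

For a function $f$ on the subsets of $[K]$ with $f(\emptyset)=0$, define
$$g_f(s)=\min\big\{f([K])-\mathbb E f(A):\ \Pr(j\in A)\le sa_j\text{ for all }j\big\},\qquad F(f)=2\int_0^1g_f(s)\,ds.$$
The minimum is over random subsets $A$ of $[K]$, so it is a linear program. We write $H$ also for the set function $A\mapsto H(S_A)$. Thus $g_H(s)$ is the least uncertainty left after reading a random set of sensors, when sensor $j$ may be read with probability at most $sa_j$.

If $S$ has a finite covariance matrix $\Sigma$, put
$$\Gamma=2\pi e\,(\Sigma+I/12),\qquad \delta=\tfrac12\log\det\Gamma-H(S).$$
The number $\delta$ measures how far the source is from Gaussian.

**Theorem 1** *For every $K$, all gains, and every source on $\mathbb Z^K$ with finite variances,*
$$F(H)-2\delta-1.6K\ \le\ E^*\ \le\ F(H)+2\delta+K. \tag{1}$$
*Suppose that $S$ is obtained by rounding each coordinate of a random vector $T$ to the nearest integer.*

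*(a) If $T$ is Gaussian, with any mean and any (possibly singular) covariance, then $|E^*-F(H)|\le3.4K$.*

*(b) If $T$ has a log-concave density, then $|E^*-F(H)|\le CK$ for an absolute constant $C$.*

Different quantizer step sizes are covered by rescaling the coordinates of $T$.

For two sensors with equal gains, direct evaluation gives $F(H)=H(S_1,S_2)-\frac12I(S_1;S_2)$. This is the energy of full decoding at sources: exchange $H(S_1|S_2)+H(S_2|S_1)$ nats at unit cost, then send $I(S_1;S_2)$ nats coherently at half cost. That strategy is therefore optimal to within a constant for two quantized Gaussian sensors. Section 5 shows that it can be far from optimal for many sensors.

The proof of Theorem 1 occupies Sections 2.2, 3 and 4.

### 2.2 Reduction to Determinants

Let $\tilde S=S+U$, where $U$ is independent of $S$ and uniform on $[-\frac12,\frac12]^K$. Then $\tilde S$ has covariance $\Sigma+I/12$, and the differential entropy of $\tilde S_A$ equals $H(S_A)$. For any estimate $\hat S_j$, the Gaussian maximum entropy bound gives
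$$H(S_j|\hat S_j)\le\tfrac12\log\big(2\pi e\,\mathbb E(S_j-\hat S_j)^2+\pi e/6\big). \tag{2}$$
We write $c=\frac12\log(1+\pi e/6)<0.443$.

Let $\gamma(A)=\frac12\log\det\Gamma_A$, where $\Gamma_A$ is the principal submatrix. The difference $\gamma(A)-H(S_A)$ is the relative entropy of $\tilde S_A$ from the Gaussian law with the same mean and covariance. By data processing it lies in $[0,\delta]$. Hence $g_\gamma-\delta\le g_H\le g_\gamma$, and
$$F(\gamma)-2\delta\le F(H)\le F(\gamma).$$
To obtain (1), it therefore suffices to prove
$$F(\gamma)-2\delta-1.6K\le E^*\le F(\gamma)+K. \tag{3}$$

Parts (a) and (b) follow from a bound on $\delta$. Let $T_G$ be Gaussian with the mean and covariance of $T$, and let $V\sim\mathcal N(0,I/3)$ be independent of $T_G$. Among Gaussian laws, the one with matching moments is closest to $\tilde S$ in relative entropy. So the chain rule gives
$$\delta\le D\big((T,\tilde S)\,\|\,(T_G,T_G+V)\big)=D(T\|T_G)+\sum_j\Big[\tfrac12\log\tfrac{2\pi}3+\tfrac32\mathbb E(\tilde S_j-T_j)^2\Big].$$
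Since $\mathbb E(\tilde S_j-T_j)^2\le\frac14+\frac1{12}$, we get $\delta\le D(T\|T_G)+0.87K$.

For Gaussian $T$ the first term is zero, and (a) follows from (1). For log-concave $T$, the term $D(T\|T_G)$ is at most an absolute constant times $K$. This is the entropic form [19] of the slicing theorem of Klartag and Lehec [20], and it gives (b).

## 3 Cooperation without Decoding

### 3.1 An Achievable Energy

**Theorem 2** *For every source on $\mathbb Z^K$ with finite variances, $E^*\le F(\gamma)+K$.*

We describe the code in Section 3.2 and bound its energy in Section 3.3.

### 3.2 Encoding and Decoding

For a positive definite matrix $\Delta$, call sensor $j$ *active* if $\Delta_{jj}>1$. With $e_j$ the standard basis vectors, define unit vectors and a matrix
$$\xi_j=\frac{\Delta^{1/2}e_j}{\sqrt{\Delta_{jj}}},\qquad M=\sum_{j\text{ active}}a_j\xi_j\xi_j^{\mathsf T}.$$
Let $\lambda(\Delta)$ be the largest eigenvalue of $M$. Then $\lambda(\Delta)\ge a_j\ge1$ for every active $j$.

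Fix $\epsilon>0$ and let $\theta=\epsilon/(1+\epsilon)$. The code is designed in advance, starting from $\Delta_0=\Gamma$.

1. Let $\Delta=\Delta_t$. If no sensor is active, stop and put $t^*=t$.

2. Otherwise let $\lambda_t=\lambda(\Delta)$, and let $z$ be a corresponding unit eigenvector of $M$. Put $v_j=a_j\,\xi_j^{\mathsf T}z/(\lambda_t\sqrt{\Delta_{jj}})$ for active $j$, and $v_j=0$ for the others. Then
$$\Delta^{1/2}v=Mz/\lambda_t=z,\qquad \sum_jv_j^2\Delta_{jj}/a_j=1/\lambda_t. \tag{4}$$

3. Put $\Delta_{t+1}=\Delta^{1/2}(I-\theta zz^{\mathsf T})\Delta^{1/2}$. Equivalently, $\Delta_{t+1}^{-1}=\Delta^{-1}+\epsilon vv^{\mathsf T}$.

Each of the $n$ source vectors is then encoded separately, in $t^*$ channel uses.

1. Start with the error vector $\eta_0=\sqrt{2\pi e}\,(S-\mathbb ES)$. Sensor $j$ knows its $j$th coordinate.

2. At step $t$, sensor $j$ sends $\sqrt{\epsilon/a_j}\,v_j\eta_{t,j}$. The output is $Y=\sqrt\epsilon\,v^{\mathsf T}\eta_t+Z$.

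3. Using the feedback, each sensor computes its coordinate of $\eta_{t+1}=\eta_t-\frac{\sqrt\epsilon}{1+\epsilon}\Delta_tv\,Y$.

The update is linear in $\eta_t$ and the fresh noise, and it maps covariance $\Delta_t$ to $\Delta_{t+1}$. Since $\mathbb E\eta_0\eta_0^{\mathsf T}\preceq\Gamma$, induction gives $\mathbb E\eta_t\eta_t^{\mathsf T}\preceq\Delta_t$. By (4), step $t$ uses energy at most $\epsilon/(2\lambda_t)$.

Decoding is completed in two steps.

1. Every node computes $\hat S=\mathbb ES+(\eta_0-\eta_{t^*})/\sqrt{2\pi e}$, which is a function of the outputs. No sensor is active at $t^*$, so $2\pi e\,\mathbb E(S_j-\hat S_j)^2\le1$. By (2), $H(S_j|\hat S_j)\le c$.

2. Each sensor compresses $S_j^n$ given $\hat S_j^n$ and sends the index in its own time slot with a low-rate channel code. The error probability vanishes as $n\to\infty$, and any total energy above $cK$ suffices for this step.

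### 3.3 Energy of the Code

We first show that the design stops. Suppose that sensor $j$ is active at step $t$. Then $(\Delta_{t+1})_{jj}=(\Delta_t)_{jj}\big(1-\theta(\xi_j^{\mathsf T}z)^2\big)$. Using $a_j\le\lambda_t$, we get
$$(\Delta_{t+1}^{-1})_{jj}-(\Delta_t^{-1})_{jj}=\epsilon v_j^2\le(1+\epsilon)\Big[\frac1{(\Delta_{t+1})_{jj}}-\frac1{(\Delta_t)_{jj}}\Big].$$
The steps at which $j$ is active form an initial segment, and after each of them $(\Delta_{t+1})_{jj}>1/(1+\epsilon)$. At the other steps $v_j=0$. Summing, and using $\Gamma^{-1}\preceq\frac6{\pi e}I$, gives
$$(\Delta_t^{-1})_{jj}\le c_\epsilon:=\frac6{\pi e}+(1+\epsilon)^2.$$
By Hadamard's inequality,
$$\log\det\Delta_t\ge-K\log c_\epsilon\quad\text{for all }t. \tag{5}$$
Each step lowers $\log\det\Delta_t$ by $\log(1+\epsilon)$, so $t^*$ is finite.

For $s\in[0,1]$, define the potential
$$\varphi_s(\Delta)=\tfrac12\log\det\Delta-\tfrac s2\sum_ja_j\log^+\Delta_{jj},$$
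where $\log^+=\max(\log,0)$. The first lemma below is a Gaussian instance of the entropy subadditivity studied in [21].

**Lemma 1** *If $0\prec\Delta'\preceq\Delta$, then*
$$\varphi_s(\Delta)-\varphi_s(\Delta')\ge\big(1-s\lambda(\Delta)\big)\,\tfrac12\log\frac{\det\Delta}{\det\Delta'}.$$

*Proof.* Write $\Delta'=\Delta^{1/2}e^{-Q}\Delta^{1/2}$ with $Q\succeq0$, so that $\operatorname{tr}Q=\log(\det\Delta/\det\Delta')$. By Jensen's inequality,
$$\Delta'_{jj}/\Delta_{jj}=\xi_j^{\mathsf T}e^{-Q}\xi_j\ge\exp(-\xi_j^{\mathsf T}Q\xi_j).$$
A sensor that is inactive for $\Delta$ is inactive for $\Delta'$. Hence
$$\sum_ja_j(\log^+\Delta_{jj}-\log^+\Delta'_{jj})\le\operatorname{tr}(MQ)\le\lambda(\Delta)\operatorname{tr}Q.\qquad\blacksquare$$

**Lemma 2** *If $0\prec\Delta\preceq\Gamma$, then $\varphi_s(\Delta)\le g_\gamma(s)$.*

*Proof.* Schur complements are monotone, so $\det\Delta/\det\Delta_A\le\det\Gamma/\det\Gamma_A$ for every $A$. With Hadamard's inequality for $\Delta_A$, this gives
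$$\tfrac12\log\det\Delta\le\gamma([K])-\gamma(A)+\tfrac12\sum_{j\in A}\log^+\Delta_{jj}.$$
Average over a random set $A$ that attains $g_\gamma(s)$. $\blacksquare$

The eigenvalue $\lambda(\Delta)$ is the least $\lambda\ge0$ for which $\Delta\preceq\lambda\operatorname{diag}(\Delta_{jj}/a_j)$ holds on the active coordinates. In one step the matrix decreases, the active set does not grow, and each diagonal entry falls by a factor of at most $1+\epsilon$. Therefore $\lambda(\Delta_{t+1})\le(1+\epsilon)\lambda_t$.

Fix $s$, and call step $t$ *slow* if $s(1+\epsilon)\lambda_t\le1$. After a slow step, $s\lambda(\Delta_{t+1})\le1$. Lemma 1 then shows that $\varphi_s(\Delta_u)\le\varphi_s(\Delta_{t+1})$ for all $u>t$. So the decrements of $\varphi_s$ at the slow steps sum to at most $\max_t\varphi_s(\Delta_t)-\varphi_s(\Delta_{t^*})$.

We bound each decrement from below by Lemma 1, and their sum from above by Lemma 2 and (5). This gives
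$$\tfrac12\log(1+\epsilon)\sum_{t\text{ slow}}(1-s\lambda_t)\le g_\gamma(s)+\tfrac K2\log c_\epsilon.$$
Now integrate over $s\in[0,1]$. Step $t$ is slow for $s\le(1-\theta)/\lambda_t$, and $1-s\lambda_t$ integrates to $(1-\theta^2)/(2\lambda_t)$ over this range. Hence
$$\sum_{t<t^*}\frac\epsilon{2\lambda_t}\le\frac{\epsilon}{(1-\theta^2)\log(1+\epsilon)}\big(F(\gamma)+K\log c_\epsilon\big).$$
Letting $\epsilon\to0$ and adding the final decoding step, we obtain
$$E^*\le F(\gamma)+K\Big[\log\Big(1+\frac6{\pi e}\Big)+c\Big].$$
The bracket is less than $0.98$. This proves Theorem 2.

## 4 A Layered Converse

### 4.1 A Lower Bound for Arbitrary Sources

Pass each $S_j$ through its own channel, independently over $j$, to produce $(C_j^0,\dots,C_j^{m-1})$. We call these variables a *refinement chain* if each $C_j^{k-1}$ is a function of $C_j^k$. Write $C^k=(C_1^k,\dots,C_K^k)$.

**Theorem 3** *Let $S$ have finite entropy. Let $0=s_0<s_1<\dots<s_m$, and put $\bar s_k=(s_k+s_{k+1})/2$. For every refinement chain,*
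$$E^*\ge2\sum_{k=0}^{m-1}(s_{k+1}-s_k)\Big[H(S|C^k)-\bar s_k\sum_ja_jH(S_j|C_j^k)\Big]. \tag{6}$$

We prove this in Section 4.2 and choose the chain in Section 4.3.

### 4.2 Splitting the Energy into Layers

Put $C_j^m=(S_j,C_j^{m-1})$. Fix a code of finite energy $E$, and generate the chain independently for each source letter. Bold letters denote blocks of length $n$. Let $\bar X_i=\sum_j\sqrt{a_j}X_{ji}$.

We use the formula of Guo *et al.* [22]: if $\mathbb EX^2<\infty$ and $Z$ is an independent standard normal variable, then
$$I(X;X+Z)=\tfrac12\int_0^1\mathbb E\big(X-\mathbb E[X\mid\sqrt\tau X+Z]\big)^2d\tau.$$

Consider the Hilbert space of families of random variables $f=(f_{i,\tau})$, with $i\le N$ and $\tau\in[0,1]$, under the norm
$$\|f\|^2=\tfrac12\sum_i\int_0^1\mathbb Ef_{i,\tau}^2\,d\tau.$$
We regard $X_j=(X_{ji})_i$ and $\bar X$ as families that are constant in $\tau$. Then $\sum_j\|X_j\|^2=nE$.

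For a collection $\mathbf V$ of chain variables, define the orthogonal projection
$$(\Pi_{\mathbf V}f)_{i,\tau}=\mathbb E\big[f_{i,\tau}\mid\mathbf V,\,Y^{i-1},\,\sqrt\tau\bar X_i+Z_i\big].$$
The chain rule, with the formula above applied conditionally on $(\mathbf V,Y^{i-1})$, gives
$$I(\mathbf S;Y^N|\mathbf V)=\|\bar X-\Pi_{\mathbf V}\bar X\|^2. \tag{7}$$
If $\mathbf V$ is a function of $\mathbf V'$, the two projections are nested. Since $\mathbf V'-\mathbf S-Y^N$ is a Markov chain, (7) implies
$$\|(\Pi_{\mathbf V'}-\Pi_{\mathbf V})\bar X\|^2=I(\mathbf V';Y^N|\mathbf V)\le I(\mathbf V';\mathbf S|\mathbf V). \tag{8}$$

For $1\le l\le m$, define the energy and the information of sensor $j$ in layer $l$ by
$$E_{jl}=\|(\Pi_{\mathbf C^l}-\Pi_{\mathbf C^{l-1}})X_j\|^2,\qquad J_{jl}=H(S_j|C_j^{l-1})-H(S_j|C_j^l).$$
By orthogonality, $\sum_{j,l}E_{jl}\le nE$.

Fix $k<m$ and a sensor $j$. For $k\le l\le m$, let $P_l=\Pi_{(\mathbf C^k,\mathbf C_j^l)}$, and for $l>k$ let $D_l=P_l-P_{l-1}$. Then $P_k=\Pi_{\mathbf C^k}$. Also $P_mX_j=X_j$, because $X_{ji}$ is a function of $\mathbf S_j$ and $Y^{i-1}$. Therefore
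$$2\sqrt{a_j}\,\langle\bar X-P_k\bar X,X_j\rangle=2\sqrt{a_j}\sum_{l>k}\langle D_l\bar X,D_lX_j\rangle\le\sum_{l>k}\Big[s_la_j\|D_l\bar X\|^2+\frac{\|D_lX_j\|^2}{s_l}\Big]. \tag{9}$$

We bound the two terms separately. By (8) and the independence of the sensors' chains given $S$,
$$\|D_l\bar X\|^2\le nI(C_j^l;S,C^k|C_j^{l-1})=nI(C_j^l;S_j|C_j^{l-1})=nJ_{jl}.$$
Next, $(\mathbf C^k,\mathbf C_j^u)$ is a function of $\mathbf C^u$ for every $u>k$. Hence
$$\sum_{k<l\le u}\|D_lX_j\|^2=\|(P_u-P_k)X_j\|^2\le\|(\Pi_{\mathbf C^u}-\Pi_{\mathbf C^k})X_j\|^2=\sum_{k<l\le u}E_{jl}.$$
The weights $1/s_l$ are positive and decreasing, so summation by parts gives
$$\sum_{l>k}\|D_lX_j\|^2/s_l\le\sum_{l>k}E_{jl}/s_l.$$

Summing (9) over $j$ and using (7), we find
$$2I(\mathbf S;Y^N|\mathbf C^k)\le\sum_j\sum_{l>k}\big[ns_la_jJ_{jl}+E_{jl}/s_l\big].$$
Multiply by $s_{k+1}-s_k$ and sum over $k$. Since $\sum_{k<l}(s_{k+1}-s_k)=s_l$, each $E_{jl}$ receives total weight one. Thus
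$$2\sum_k(s_{k+1}-s_k)I(\mathbf S;Y^N|\mathbf C^k)\le nE+n\sum_{j,l}s_l^2a_jJ_{jl}.$$

Another summation by parts gives $\sum_ls_l^2J_{jl}=\sum_k(s_{k+1}^2-s_k^2)H(S_j|C_j^k)$. Finally,
$$I(\mathbf S;Y^N|\mathbf C^k)\ge nH(S|C^k)-H(\mathbf S|Y^N).$$
For reliable codes the last term is $o(n)$ by Fano's inequality. (If the alphabet is infinite, apply that inequality to a finite-valued function $S'$ of $S$ with $H(S|S')$ arbitrarily small.) This proves Theorem 3.

### 4.3 Choosing the Layers

We now prove the lower bound in (3). For $p\in[0,\infty)^K$, write $p(A)=\sum_{j\in A}p_j$ and $B_p=\operatorname{diag}(e^{-2p_j})$. Define
$$\psi_s(p)=\gamma([K])-\tfrac12\log\det(I+B_p\Gamma)-s\sum_ja_jp_j.$$
For $s>0$ this function attains its maximum. We need two facts about it.

1. *Its maximum is close to $g_\gamma(s)$.* Expansion in principal minors gives $\det(I+B_p\Gamma)=\sum_Ae^{2(\gamma(A)-p(A))}$. Linear programming duality gives
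$$g_\gamma(s)=\max_{p\ge0}\Big[\gamma([K])-\max_A\big(\gamma(A)-p(A)\big)-s\sum_ja_jp_j\Big].$$
Hence $\max_p\psi_s(p)\ge g_\gamma(s)-\frac K2\log2$.

2. *Its maximizers can be chosen to decrease with $s$.* For $i\ne j$, the mixed derivative of $-\frac12\log\det(\Gamma^{-1}+B)$ in $B_{ii}$ and $B_{jj}$ is $\frac12[(\Gamma^{-1}+B)^{-1}]_{ij}^2\ge0$. So $\psi_s$ is supermodular, and the argument of Topkis [23] applies. Let $p$ maximize $\psi_s$ and let $q$ maximize $\psi_{s'}$, where $s'>s$. With $\wedge$ and $\vee$ the coordinatewise minimum and maximum,
$$\psi_{s'}(p\wedge q)-\psi_{s'}(q)\ge\psi_s(p\wedge q)-\psi_s(q)\ge\psi_s(p)-\psi_s(p\vee q)\ge0.$$
Thus $p\wedge q$ also maximizes $\psi_{s'}$.

Take a partition $0=s_0<\dots<s_m=1$, and choose maximizers $p^0\ge p^1\ge\cdots$ of $\psi_{\bar s_0},\psi_{\bar s_1},\dots$. With independent standard Brownian motions $W_j$, set
$$O_j^k=e^{-2p_j^k}\eta_{0,j}+W_j\big(e^{-2p_j^k}\big),$$
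where $\eta_0=\sqrt{2\pi e}\,(S-\mathbb ES)$ as before. This is an observation of $\eta_{0,j}$ with noise variance $e^{2p_j^k}$ after rescaling. It is a sufficient statistic for $(O_j^0,\dots,O_j^k)$.

Let $C_j^k$ consist of $O_j^0,\dots,O_j^k$, together with $S_j$ itself if $\bar s_ka_j>1$. This is a refinement chain. The Gaussian bound on mutual information, and (2), give
$$H(S|O^k)\ge H(S)-\tfrac12\log\det(I+B_{p^k}\Gamma),\qquad H(S_j|O_j^k)\le p_j^k+c.$$
Revealing $S_j$ lowers the conditional entropy of $S$ by at most $H(S_j|O_j^k)$, and it removes the $j$th term from the sum in (6). So the $k$th bracket in (6) is at least
$$H(S|O^k)-\sum_j\min(1,\bar s_ka_j)(p_j^k+c)\ \ge\ \psi_{\bar s_k}(p^k)-\delta-cK.$$
By the first fact, this is at least $g_\gamma(\bar s_k)-\delta-(c+\frac12\log2)K$.

The function $g_\gamma$ is bounded and monotone. Refining the partition therefore gives
$$E^*\ge F(\gamma)-2\delta-(2c+\log2)K.$$
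Since $2c+\log2<1.6$, this completes the proof of (3) and of Theorem 1.

### 4.4 Sources with Common Parts

Theorem 3 is exact for the source structure used as the illustration in [1]. Suppose that each nonempty set $A$ of sensors shares a variable $M_A$, that these variables are independent, and that $S_j$ lists those known to sensor $j$. Put $a(A)=\sum_{j\in A}a_j$.

Sending each $M_A$ coherently costs $\sum_AH(M_A)/a(A)$ and needs no feedback. For the converse, take a partition of $[0,1]$ containing every $1/a(A)$. Let $C_j^k$ list the $M_A$ with $j\in A$ and $\bar s_ka(A)>1$. The bracket in (6) becomes $\sum_AH(M_A)(1-\bar s_ka(A))^+$, and we obtain
$$E^*=\sum_AH(M_A)/a(A).$$

This also shows that the $\delta$ term in the lower bound of (1) cannot be dropped. Take three sensors with unit gains, and let each pair share a variable of entropy $\log\alpha$. The subset entropies are $2\log\alpha$ for single sensors and $3\log\alpha$ for larger sets. Here $E^*=\frac32\log\alpha$, while $F(H)=\frac53\log\alpha$.

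For comparison, round $\alpha^2\Theta_1+j\alpha\Theta_2$ for $j=1,2,3$, with $\Theta_1,\Theta_2$ independent standard normal. This source has the same subset entropies up to $O(1)$, and by Theorem 1 it needs $\frac53\log\alpha+O(1)$. So a source with common parts need not predict the energy of another source with nearly the same entropies.

## 5 Linear Measurements of a Field

### 5.1 The Energy with and without Feedback

Let $\Theta$ be a standard normal vector in $\mathbb R^r$, and let $L$ be a fixed $K\times r$ matrix of rank $r$. Let $S$ be the rounding of $\alpha L\Theta$, and let $\operatorname{rk}(A)$ be the rank of the rows of $L$ indexed by $A$.

Rounding errors are bounded, so $\Gamma$ lies between two constant multiples of $I+\alpha^2LL^{\mathsf T}$. By Section 2.2,
$$H(S_A)=\operatorname{rk}(A)\log\alpha+O(1)\quad\text{as }\alpha\to\infty. \tag{10}$$
In units of $\log\alpha$, the limiting Slepian–Wolf rate vectors of minimum sum form the polytope
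$$\mathcal B=\{x\in\mathbb R^K:\ x([K])=r,\ \ x(A)\ge r-\operatorname{rk}(A^c)\text{ for all }A\}.$$

**Theorem 4** *For fixed $L$ and fixed gains, as $\alpha\to\infty$,*
$$E^*=\log\alpha\cdot\min_{x\in\mathcal B}\sum_j\frac{x_j^2}{a_j}+O(1).$$
*If the rows of $L$ are nonzero and no two are parallel, then the minimum energy without feedback is*
$$\log\alpha\cdot\min_{x\in\mathcal B}\sum_j\frac{x_j}{a_j}+o(\log\alpha).$$

For example, take unit gains, $r\ge2$, and every $r$ rows independent. Then $x_j=r/K$ is optimal, and the two leading coefficients are $r^2/K$ and $r$. Exchanging bin indices at unit cost until sensor 1 can decode already takes $H(S|S_1)$, whose coefficient is $r-1$. For fixed $r$, feedback improves on both alternatives by a factor of order $K$.

### 5.2 Proof of Theorem 4

We use two facts about the matroid formed by the rows of $L$.

- The polytope $\mathcal B$ is the convex hull of the indicator vectors of the bases. Every vector $y$ with $y(A)\ge r-\operatorname{rk}(A^c)$ for all $A$ dominates a point of $\mathcal B$ [24].
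- If $x$ minimizes $\sum_jx_j^2/a_j$ over $\mathcal B$, then every level set $A_s=\{j:x_j\le sa_j\}$ satisfies $x(A_s)=\operatorname{rk}(A_s)$ [25].

By Theorem 1 and (10), $E^*=F(\operatorname{rk})\log\alpha+O(1)$. Let $x$ be the minimizer above. Draw a basis with inclusion probabilities $x_j$, and keep each drawn element $j$ with probability $\min(1,sa_j/x_j)$. The resulting set is admissible in the definition of $g_{\operatorname{rk}}(s)$, and its expected rank is $\sum_j\min(x_j,sa_j)$.

No admissible set does better, since $\operatorname{rk}(A)\le\operatorname{rk}(A_s)+|A\setminus A_s|$. Thus $g_{\operatorname{rk}}(s)=\sum_j(x_j-sa_j)^+$. As $x_j\le1\le a_j$, integration gives $F(\operatorname{rk})=\sum_jx_j^2/a_j$.

Without feedback, Slepian–Wolf coding and time division achieve the stated energy. For the converse, let $\rho<1$ bound the absolute cosines between distinct rows. Fix $q\in(0,1)$, and let $\Theta'=\sqrt q\,\Theta+\sqrt{1-q}\,\Theta''$, where $\Theta''$ is an independent copy of $\Theta$. For a set $A$, put $\bar X_A=\sum_{j\in A}\sqrt{a_j}X_j\in\mathbb R^N$. Fano's inequality and the Gaussian bound give
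$$nH(S_A|S_{A^c})-o(n)\le I(\Theta^n;\bar X_A+Z^N)\le nI(\Theta;\Theta')+\tfrac12\mathbb E\big|\bar X_A-\mathbb E[\bar X_A|\Theta'^n]\big|^2.$$

Expand each $X_j$ in Hermite polynomials of $\Theta^n$. By Mehler's formula, the part of $\bar X_A$ of degree $d$ enters the last term with weight $1-q^d$. By the same formula, the parts of degree $d$ from two different sensors have correlation at most $\rho^d$ in absolute value. Moreover,
$$(1-q^d)(1+K\rho^d)\le\kappa:=1+\frac{K(1-q)}{1-\rho}.$$
Let $E_j$ be the limiting energy of sensor $j$. It follows that
$$\kappa\sum_{j\in A}a_jE_j\ge\big(r-\operatorname{rk}(A^c)\big)\log\alpha-C_q\quad\text{for all }A,$$
where $C_q\ge0$ does not depend on $\alpha$. So the vector with entries $(\kappa a_jE_j+C_q)/\log\alpha$ dominates a point of $\mathcal B$. Letting $\alpha\to\infty$ and then $q\to1$ proves Theorem 4.

## 6 Finite Bandwidth

### 6.1 The Rate for a Circulant Field

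We now take unit gains and impose the power constraint $\frac1N\sum_i\mathbb EX_{ji}^2\le P$ on every sensor, where $P>0$. A number $b>0$ is *achievable* if reliable transmission is possible with $N/n\to b$.

**Theorem 5** *(a) For every source of finite entropy, each achievable $b$ satisfies*
$$2\sinh\frac{H(S)}b\le\sum_j\sqrt{P\big(1-e^{-2H(S_j)/b}\big)}.$$
*(b) Let $S$ be the rounding of $\alpha T$, where $T$ is a fixed centered Gaussian vector with a circulant covariance matrix of rank $r\ge1$. As $\alpha\to\infty$, the infimum of the achievable $b$ is $(1+o(1))\,r\log\alpha/R$, where $R$ is the unique positive solution of*
$$4\sinh^2R=K^2P\big(1-e^{-2R/r}\big). \tag{11}$$

Part (b) covers equally spaced sensors on a periodic stationary bandlimited field. The number $R$ is the source entropy delivered per channel use. For $r=1$, equation (11) gives the fully coherent rate $\frac12\log(1+K^2P)$. For $r=K$, it gives the sum capacity of [9], [10].

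### 6.2 The Converse

Consider one channel use $Y=\bar X+Z$, where $\bar X=\sum_jX_j$ and the inputs have any joint law with finite second moments. We map $Y$ monotonically to a normal variable, a device used for the entropy power inequality in [26]. Let $\Phi$ be the standard normal distribution function, and put
$$u(y)=\Phi^{-1}\big(\mathbb E\,\Phi(y-\bar X)\big),\qquad G=u(Y).$$
Then $G$ is standard normal. The function $\Phi'\circ\Phi^{-1}$ is concave, so $\mathbb E\,\Phi'(y-\bar X)\le\Phi'(u(y))$ by Jensen's inequality. This says that $0<u'\le1$.

Let $\Lambda=-\log u'(Y)\ge0$. A change of variables gives $\mathbb E\Lambda=h(Y)-h(G)=I(\bar X;Y)$. Gaussian integration by parts in $G$ gives $\mathbb E[YG]=\mathbb Ee^\Lambda$, and in $Z$ it gives $\mathbb E[ZG]=\mathbb Ee^{-\Lambda}$. Since $\sinh$ is convex on $[0,\infty)$,
$$\sum_j\mathbb E[X_jG]=2\,\mathbb E\sinh\Lambda\ge2\sinh I(\bar X;Y).$$
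Bounding $h(G|X_j)$ by means of the best linear estimate of $G$ gives
$$(\mathbb E[X_jG])^2\le\mathbb EX_j^2\,\big(1-e^{-2I(X_j;Y)}\big).$$
Therefore
$$2\sinh I(\bar X;Y)\le\sum_j\sqrt{\mathbb EX_j^2\,\big(1-e^{-2I(X_j;Y)}\big)}.$$

Apply this to use $i$ of a code, conditionally on $Y^{i-1}$, and average over $Y^{i-1}$ and $i$. The left side is convex in the information. Each term on the right is increasing and jointly concave in the power and the information. Also,
$$\sum_iI(\bar X_i;Y_i|Y^{i-1})\ge nH(S)-o(n),\qquad\sum_iI(X_{ji};Y_i|Y^{i-1})\le I(S_j^n;Y^N)\le nH(S_j).$$
Jensen's inequality now proves part (a).

Both sides of (11) vanish at zero. The left side is strictly convex with zero initial slope, and the right side is concave and bounded with positive initial slope. So the positive root is unique and continuous in $r>0$, and the left side is the larger one beyond it. Part (a) and (10) then give $H(S)/b\le R+o(1)$, which is the lower bound in part (b).

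### 6.3 Encoding and Decoding

We use Kramer's cyclic scheme [9] on the $r$ occupied frequencies. Let $f_1,\dots,f_K$ be the unit Fourier vectors in $\mathbb C^K$. Put $\epsilon=e^{2R}-1$ and $\mu=e^{-2R/r}$.

1. Take two centered source vectors as the real and imaginary parts of an error vector $\eta$. Then $\mathbb E\eta\eta^*\preceq4\alpha^2\operatorname{Cov}(T)+KI$. We bound this by a matrix $\Delta=\sum_kd_kf_kf_k^*$ with $d_k=K$ on the unoccupied frequencies. On the occupied frequencies we use the values $D,D\mu,\dots,D\mu^{r-1}$, with $D$ a sufficiently large constant multiple of $\alpha^2$.

2. Let $k$ be the occupied frequency with $d_k=D$. Sensor $j$ sends the complex number $\sqrt{2\epsilon/D}\;\overline{f_{k,j}}\,\eta_j$ in two real channel uses.

3. The sensors apply the linear minimum mean square error update for covariance $\Delta$. As in Section 3.2, this preserves the covariance bound. It divides $d_k$ by $1+\epsilon=\mu^{-r}$ and leaves the other eigenvalues unchanged. The occupied values thus have the same form, with $D$ replaced by $\mu D$.

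4. Steps 2 and 3 are repeated until $D\le1$. This takes $(r/R)\log\alpha+O(1)$ channel uses per source vector.

Every diagonal entry of $\Delta$ equals $\frac1K\sum_kd_k$. So the power of each sensor per real use in step 2 is at most
$$\frac{\epsilon}{DK^2}\sum_kd_k\le\frac{\epsilon(1-\mu^r)}{K^2(1-\mu)}+\frac\epsilon D=P+\frac\epsilon D,$$
where the equality is (11). The terms $\epsilon/D$ form a geometric series with bounded sum. Hence $O(1)$ idle channel uses per source vector restore the power constraint.

The final estimation errors have bounded variance. By (2), the remaining entropy is $O(1)$, and the final decoding step of Section 3.2 delivers it in $O(1)$ further uses per source vector. This proves Theorem 5.

## 7 Conclusion

For the Gaussian MACFCS with perfect feedback and one rounded Gaussian or log-concave reading per sensor, the subset entropies determine the minimum energy to within a constant per sensor. A scheme in which no sensor decodes another attains it to that accuracy. For circulant Gaussian fields with equal gains and powers, we have also found the exact high-resolution rate at every signal-to-noise ratio.

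The additive gap is informative when the energy is large compared with $K$. The exact energy at coarse resolution remains open, as does the case in [1] where each sensor receives its own noisy output.
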